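\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\DB}{\mathcal{DB}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\plog}{\mathsf{plog}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\crs}{\mathsf{crs}}
\newcommand{\td}{\mathsf{td}}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\rt}{\mathsf{root}}
\newcommand{\TE}{\mathsf{TreeExp}}
\newcommand{\VE}{\mathsf{VerExp}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Verifiable Exponential Mechanism for the Median\\ with a Polylogarithmic Circuit and Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

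\begin{document}
\maketitle

\begin{abstract}
Verifiable differential privacy lets an untrusted analyst prove that a released statistic was drawn from the prescribed mechanism. Kwon and Fan gave such a scheme for the exponential mechanism for the median. For $m$ records in a range of size $n$, their circuit contains $mn$ comparators, and its zero-knowledge and privacy guarantees are computational and rely on a random oracle. We give a scheme with the same parties and message pattern whose circuit is polylogarithmic in both $m$ and $n$. For fixed $\varepsilon$ and sampling error $2^{-\kappa}$, the circuit opens one commitment and evaluates $O(\log n+\kappa)$ hashes. The scheme has perfect zero-knowledge, and its whole public transcript is $\varepsilon$-differentially private with $\delta=0$ against unbounded observers. Soundness follows from the decisional linear and short integer solution assumptions, with no random oracle and no SNARK. We also treat arbitrary real-valued utilities and data providers who collude with the analyst. Finally, we show that certifying a sample requires $\Omega(\log n/\log\log n)$ ranks, and $\Omega(\log n)$ nodes of a counting tree.
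\end{abstract}

\section{Introduction}

A differentially private (DP) statistic~\cite{DMNS06} is random by design, so its reader cannot tell an unlucky draw from a fabricated one. Verifiable DP~\cite{NFPH15,BC23,BGKW24} asks the analyst to attach a zero-knowledge proof that the statistic was computed from committed data and properly generated coins.

Most work on this problem concerns additive noise. Kwon and Fan~\cite{KF25} took up the exponential mechanism~\cite{MT07}. In their scheme $\VE$, each of $m$ providers posts a commitment to a record in a range of size $n$ and sends the opening to the analyst. The analyst publishes a private median together with a zk-SNARK. Their main theorem states perfect completeness, negligible soundness and computational zero-knowledge, and they prove computational DP with a positive $\delta$. They leave two problems open: reducing the $O(mn)$ circuit, and handling arbitrary real-valued utilities.

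Standard methods remove one of the two factors. The circuit can sort the records and sample a gap between them, at a cost quasi-linear in $m$. Alternatively, it can open a homomorphically aggregated histogram, at a cost quasi-linear in $n$. We remove both factors.

\paragraph{Our Contributions.}
We construct a scheme $\TE$. Let $\lambda$ be the security parameter, and let $2^{-\kappa}$ be the allowed statistical distance from the exact exponential mechanism.

\begin{enumerate}
\item \textbf{Polylogarithmic Circuit.} For the median, or any quantile, the circuit has size $\mathrm{poly}(\lambda,\log m,\log n,\kappa)$. Its only cryptographic parts are one commitment opening and, for $\varepsilon\le1$, $O(\log n+\kappa+\log(1/\varepsilon))$ hash evaluations (Theorem~\ref{thm:cost}). The range may be exponentially large.

\item \textbf{Perfect Zero-Knowledge from Standard Assumptions.} The scheme has perfect completeness, negligible soundness and perfect zero-knowledge in the common reference string model (Theorem~\ref{thm:main}).

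\item \textbf{Pure Privacy.} The commitments, the output and the proof are jointly $\varepsilon$-DP with $\delta=0$, for the same $\varepsilon$ as the exact mechanism (Theorem~\ref{thm:dp}). The exact mechanism's utility bound holds up to $2^{-\kappa}$ (Theorem~\ref{thm:utility}).

\item \textbf{General Utilities and Dishonest Providers.} These security and privacy guarantees extend to every efficiently computable real-valued utility on polynomially many candidates (Theorem~\ref{thm:general}). With one public random string, the scheme tolerates providers who collude with the analyst (Theorem~\ref{thm:malicious}).

\item \textbf{Lower Bounds.} Any sampler needs $\Omega(\log n/\log\log n)$ ranks, or $\Omega(\log n)$ tree nodes, to certify its output (Theorem~\ref{thm:lower}). For fixed $\varepsilon$ and $\kappa=O(\log n)$, our sampler matches the second bound.
\end{enumerate}

Table~\ref{tab:compare} summarizes the comparison. The efficiency gain is asymptotic, and we report no implementation. The analyst and the verifier still process the $m$ incoming messages once, outside the proof.

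\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & $\VE$~\cite{KF25} & $\TE$\\
\midrule
Circuit for the median & $mn$ comparators & $\mathrm{poly}(\lambda,\log m,\log n,\kappa)$ gates\\
Hashes in the circuit (fixed $\varepsilon$) & $m$ & $O(\log n+\kappa)$\\
Zero-knowledge & computational & perfect\\
Privacy & computational, $\delta>0$ & unconditional, $\delta=0$\\
Cryptographic basis & random oracle, zk-SNARK & DLIN, SIS\\
Utility functions & rank-based & real-valued\\
\bottomrule
\end{tabular}
\caption{Proved guarantees of the two schemes.}\label{tab:compare}
\end{table}

\subsection{Related Works}

\textbf{Verifiable Differential Privacy} goes back to Narayan et al.~\cite{NFPH15}. Biswas and Cormode~\cite{BC23} and Bell et al.~\cite{BGKW24} certify noisy counts with homomorphic commitments. We borrow their aggregation of commitments and, for dishonest providers, their combination of committed and public coins. Later work certifies discrete Laplace noise~\cite{SH25}, general noise distributions~\cite{Noisette}, and samples from any efficiently sampleable distribution~\cite{MRS25}. The difficulty with the median is different, since the distribution itself depends on the order statistics of the whole database. We know of no earlier verifiable exponential mechanism for the median in which the proved computation is sublinear in both $m$ and $n$.

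\textbf{Authenticated Data Structures} certify deterministic queries, including exact quantiles~\cite{TAP}. Papamanthou, Shi, Tamassia and Yi~\cite{PSTY13} built a lattice-based hash tree whose labels are sums of per-record labels (see also~\cite{QZCP14}). Our tree is theirs, with a count in each label. We keep its root inside a perfectly hiding commitment.

\textbf{Sampling Algorithms} for the private median usually work with the gaps between sorted records~\cite{Smith11}. B\"ohler and Kerschbaum~\cite{BK20} study sublinear computation of it in an interactive two-party setting. Chewi et al.~\cite{CGLLR22} build rejection envelopes for monotone and strictly unimodal distributions from $O(\log n)$ evaluations. Our envelope is a version of theirs that is aligned with the tree. Deciding acceptance from cheap upper and lower bounds is the classical squeeze method~\cite{Devroye86}. Finite-precision DP is studied in~\cite{BV18,Ilvento20}, and our final mixing step is due to Balcer and Vadhan~\cite{BV18}.

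\subsection{Technique Overview}

Each provider commits to the root label of a tree containing only its own record. Labels add, so the product of the posted commitments is a commitment to the root label of the whole database. The circuit opens this product and reads counts by walking down the tree. It never sees the list of records.

We then need a sampler that visits few nodes in the worst case. A standard rejection sampler, run long enough to fail rarely, would follow $\Theta(\log n+\kappa)$ root-to-leaf paths. We save a further factor of $\log n$ in two steps. First, the nodes adjacent to the median's own path already give an envelope with at most three times the target mass. Second, a trial descends only until its outcome is determined. By monotonicity it goes more than $j$ levels deep with probability at most $2^{-j}$, so a trial costs $O(1)$ nodes on average.

Since the circuit is small, the proof system need not be succinct. We can therefore use the perfect zero-knowledge argument of Groth, Ostrovsky and Sahai~\cite{GOS12}.

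\section{Preliminaries}

This section fixes notation and states the tools we use.

\subsection{Notations}

Write $[n]=\{0,\dots,n-1\}$ and $\log=\log_2$. We identify the ordered range with $[n]$, where $n\ge2$, and put $\ell=\lceil\log n\rceil$. A database $\DB$ is a multiset of $m$ records $x_i\in[n]$. Two databases are adjacent if one arises from the other by replacing a record. Put $\rank(z)=|\{i:x_i<z\}|$. Distance between distributions means total variation distance.

A \emph{node} of height $h$ and index $j$ is an integer interval $[j2^h,(j+1)2^h)\subseteq[2^\ell]$. Nodes of height $0$ are \emph{leaves}. The two halves $I_0,I_1$ of any other node $I$ are its children, and $\rt=[2^\ell]$. The \emph{count} of a node is the number of records in it.

The positive integers $m,\ell,\kappa$ are polynomially bounded in $\lambda$. The privacy parameter $\varepsilon>0$ and the target rank $t\in[0,m)$ are rationals of at most $\lambda$ bits. Put
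\[
\bar\varepsilon=\min\{\varepsilon,1\},\qquad \Lambda=\ell+\kappa+\log(1/\bar\varepsilon).
\]
We write $\plog$ for any quantity bounded by a fixed polynomial in $\lambda,\log m,\ell,\kappa$. Efficient means probabilistic polynomial time. As usual for perfect zero-knowledge, parties can sample residues exactly uniformly.

\subsection{Background on Security and Cryptography}

\subsubsection{Commitments}
Let $\mathbb{G}$ be a group of prime order $p>m$ with random generators $g_0,\dots,g_T$. The Pedersen commitment~\cite{Pedersen91} to $z\in\Z^T$ with randomness $r\in\Z_p$ is
\[
\Com(z;r)=g_0^{\,r}\prod_{j=1}^T g_j^{\,z_j}.
\]
It satisfies $\Com(z;r)\Com(z';r')=\Com(z+z';r+r')$. For uniform $r$ it is uniform in $\mathbb{G}$, whatever $z$ is. If discrete logarithms are hard, no efficient algorithm opens one commitment to two vectors that differ modulo $p$, except with negligible probability. We take $\mathbb{G}$ to be a bilinear group satisfying the decisional linear assumption (DLIN), which implies this hardness.

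\subsubsection{Short Integer Solutions}
Let $q$ be a prime in $[m\lambda^2,2m\lambda^2]$, let $k=\lambda\lceil\log q\rceil$, and let $A=[A_0\,|\,A_1]$ be uniform in $\Z_q^{\lambda\times2(k+1)}$. The SIS assumption says that, given $A$, no efficient algorithm finds an integer vector $e\ne0$ with $Ae\equiv0\pmod q$ and $\|e\|_\infty\le m$, except with negligible probability. It follows from the worst-case hardness of approximating standard lattice problems within polynomial factors~\cite{Ajtai96,GPV08}.

Let $\mathsf{bits}:\Z_q^\lambda\to\{0,1\}^k$ be binary decomposition. Let $G\in\Z_q^{\lambda\times k}$ be the matrix of powers of two with $G\,\mathsf{bits}(a)=a$ for all $a$.

\subsubsection{Non-Interactive Zero-Knowledge}

\begin{theorem}[Groth, Ostrovsky and Sahai~\cite{GOS12}]\label{thm:gos}
Under DLIN there is a non-interactive proof system $(\mathsf{Prove},\mathsf{Verify})$ for Boolean circuit satisfiability with two setup algorithms. The \emph{hiding} setup outputs $(\crs,\td)$ and the \emph{binding} setup outputs $(\crs,\mathsf{xk})$. They have the following properties.
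\begin{enumerate}
\item The two distributions of $\crs$ are computationally indistinguishable, and completeness is perfect under both.
\item Under the hiding setup, for every circuit $\mathcal{C}$ and satisfying assignment $\omega$, the proof $\mathsf{Prove}(\crs,\mathcal{C},\omega)$ has the same distribution as a simulated proof $\mathsf{Sim}_0(\crs,\td,\mathcal{C})$.
\item Under the binding setup, an extractor holding $\mathsf{xk}$ recovers a satisfying assignment of $\mathcal{C}$ from every accepted proof for $\mathcal{C}$.
\end{enumerate}
The setups take time $\mathrm{poly}(\lambda)$. The other algorithms take time $|\mathcal{C}|\cdot\mathrm{poly}(\lambda)$.
\end{theorem}

\subsection{Background on Privacy}

\begin{definition}[Pure Differential Privacy]
A mechanism $\mathcal{M}$ is $\varepsilon$-DP if $\Pr[\mathcal{M}(\DB)\in Y]\le e^\varepsilon\Pr[\mathcal{M}(\DB')\in Y]$ for all adjacent $\DB,\DB'$ and all sets $Y$.
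\end{definition}

A utility $u(\DB,y)$ has sensitivity at most $1$ if replacing a record changes it by at most $1$. The exponential mechanism $\EM_u(\DB)$ outputs $y$ with probability proportional to $\exp(\varepsilon u(\DB,y)/2)$.

\begin{theorem}[McSherry and Talwar~\cite{MT07}]\label{thm:em}
If $u$ has sensitivity at most $1$, then $\EM_u$ is $\varepsilon$-DP.
\end{theorem}

\begin{definition}[Quantile Utilities]
For $\theta\in\{0,1\}$ and $y\in[n]$, let
\[
u_\theta(\DB,y)=-\max\{0,\ \rank(y)-t,\ t-\rank(y+\theta)\}.
\]
\end{definition}

Both utilities have sensitivity at most $1$, because every rank does. The median corresponds to $t=(m-1)/2$. The function $u_0=-|\rank(y)-t|$ is the utility of~\cite{KF25}.\footnote{The target is printed there as $(n-1)/2$, which we read as $(m-1)/2$.} The function $u_1$ is the usual variant that remains accurate when records are tied, and its maximum is always $0$. All our results hold for both.

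\section{Security Model}

We use the four roles of~\cite{KF25}, with private channels and honestly generated public parameters.

Each \textbf{Data Provider} $\mathcal{D}_i$, $i\in[m]$, holds a record $x_i$. It posts one public message and sends one private message to the Analyst. As in~\cite{KF25}, providers are honest. Section~\ref{sec:ext} drops this assumption.

The \textbf{Data Analyst} $\mathcal{P}$ learns the records and publishes a result with a proof. Soundness must hold against any efficient Analyst. Privacy is required when the Analyst follows the protocol, since a dishonest one could simply publish the records. An Analyst can also withhold the result, and this is publicly visible.

The \textbf{Verifier} $\mathcal{V}$ is anyone who reads the public messages. For privacy we allow it unbounded computation.

The \textbf{Bulletin Board} $\mathcal{B}$ stores authenticated posts permanently and shows the same posts to everyone.

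\section{Verifiable Exponential Mechanism}

We first describe a pipeline and a circuit that certify any sampler which reads the data through the tree. We then give the sampler for the median.

\subsection{Pipeline}

\begin{definition}[Tree Program]
A tree program consists of an efficiently computable feature map $\phi:[n]\to\{0,1\}^D$ and a Boolean circuit of size $S$ with $K$ \emph{expansion steps}. The circuit receives coins $\rho\in\{0,1\}^B$ and the sum $\Phi=\sum_i\phi(x_i)$. It has $W$ registers, each of which holds a node, initially $\rt$. In an expansion step it either idles, or names a register holding a non-leaf node $I$ and two destination registers. In the second case $I_0,I_1$ are written to the destinations and their counts are returned to the circuit. We denote the output by $F(\DB,\rho)$.
\end{definition}

All programs in this paper have polynomial size. The median program has no features, that is, $D=0$.

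\paragraph{Labels.}
For a record $x$ and a node $I$, define $L_x(I)\in\{0,1\}^{k+1}$ by
\[
L_x(I)=\begin{cases}
0 & \text{if } x\notin I,\\
(1,0^k) & \text{if } I=\{x\},\\
\bigl(1,\mathsf{bits}(A_bL_x(I_b))\bigr) & \text{if $x$ lies in the child $I_b$ of $I$.}
\end{cases}
\]
The \emph{true label} of $I$ is the integer sum $L(I)=\sum_iL_{x_i}(I)\in\{0,\dots,m\}^{k+1}$. Its first coordinate is the count of $I$. For any label $L$, let $\widehat L$ denote its last $k$ coordinates. Every non-leaf node $I$ satisfies
\begin{equation}\label{eq:split}
G\,\widehat{L(I)}\equiv A_0L(I_0)+A_1L(I_1)\pmod q.
\end{equation}
Indeed, this holds for each $L_x$ by definition, and it is linear.

\medskip
For a fixed program $F$, the scheme $\TE$ has four phases.

\textbf{Setup Phase.} Sample $A$, a commitment key of length $T=k+1+D+B$, and a hiding reference string $\crs$. These form $\pp$. The trapdoor $\td$ is discarded.

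\textbf{Commitment Phase.} Provider $i$ draws uniform $s_i\in\{0,1\}^B$ and $r_i\in\Z_p$. It sets
\[
z_i=\bigl(L_{x_i}(\rt),\ \phi(x_i),\ s_i\bigr)\in\{0,1\}^T,
\]
posts $c_i=\Com(z_i;r_i)$, and sends $(x_i,s_i,r_i)$ to the Analyst.

\textbf{Proof Generation Phase.} The Analyst computes the true labels, the coins $\rho=\bigoplus_is_i$, the output $y=F(\DB,\rho)$ and the product $c=\prod_ic_i$. It publishes $y$ and a proof $\pi$ that the circuit $\mathcal{C}_{c,y}$ below is satisfiable. Its witness consists of $\sum_iz_i$, $\sum_ir_i$, and the true labels of the children of each expanded node.

\textbf{Verification Phase.} The Verifier computes $c=\prod_ic_i$ from the board and runs $\mathsf{Verify}(\crs,\mathcal{C}_{c,y},\pi)$.

\subsection{Main Circuit $\mathcal{C}$}

The values $c$ and $y$, the matrix $A$ and the commitment key are wired into $\mathcal{C}_{c,y}$. Its input is a vector $z$, a residue $r$ and $K$ pairs of labels. It performs the following checks.

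\begin{enumerate}
\item \textbf{Open.} Check that $z\in\{0,\dots,m\}^T$ and $c=\Com(z;r)$. Parse $z=(L,\Phi,s)$ and set $\rho=s\bmod2$, coordinatewise.
\item \textbf{Expand.} Run the program on $(\rho,\Phi)$, keeping a label next to the node in each register. Initially all these labels are $L$. Suppose the $j$-th step expands a register with label $L'$, and let $(L'_0,L'_1)$ be the $j$-th input pair. Check that
\[
L'_0,L'_1\in\{0,\dots,m\}^{k+1}\qquad\text{and}\qquad G\widehat{L'}\equiv A_0L'_0+A_1L'_1\pmod q.
\]
Store these labels with the children, and return their first coordinates as the counts.
\item \textbf{Output.} Check that the program outputs $y$.
\end{enumerate}

We count each check in item 2 as one hash evaluation.

\subsection{Implementation Details}\label{sec:sampler}

We now define the program $F_{\mathrm{med}}$ for the utility $u=u_\theta$. We describe it with exact real numbers and specify the rounding afterwards. Its parameters are
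\[
\gamma=2^{-\kappa-1},\qquad \eta=\frac{\gamma\,\bar\varepsilon}{3\cdot2^{\ell}},\qquad N=\lceil2\log(4/\eta)\rceil,\qquad P=\ell+\lceil\log(96N\ell/\eta)\rceil.
\]
Both $N$ and $P$ are $O(\Lambda)$. With each node $[a,b)$ that it has reached, the program keeps $\rank(a)$ and $\rank(b)$. An expansion reveals the rank of the midpoint.

\paragraph{$\mathsf{Locate}$ Module.}
Let $\mu\in[n]$ be the unique point with $\rank(\mu)\le t<\rank(\mu+1)$. The module descends to $\mu$ with $\ell$ expansions. The maximum $\OPT=\max_yu(\DB,y)$ is attained in $\{\mu,\mu+1\}\cap[n]$, and it is determined by $\mu$ and these two ranks. For $y,z\in[n]$ define
\[
w(y)=e^{\varepsilon(u(\DB,y)-\OPT)/2},\qquad v(z)=e^{\varepsilon(-|\rank(z)-t|-\OPT)/2},
\]
and let both functions be $0$ at integers $\ge n$. They take values in $[0,1]$, since $u_0\le u_\theta\le\OPT$. The target distribution is $w/Z$, where $Z=\sum_yw(y)\ge1$. Monotonicity of the rank gives
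\begin{equation}\label{eq:shape}
\begin{gathered}
v\text{ is nondecreasing on }\{0,\dots,\mu\}\text{ and nonincreasing on }\{\mu+1,\dots,2^\ell\},\\
w(y)=v(y+\theta)\ \text{ for }y<\mu,\qquad w(y)=v(y)\ \text{ for }y>\mu.
\end{gathered}
\end{equation}
For a leaf $J=\{y\}$ put $\lo(J)=\hi(J)=w(y)$. For a non-leaf node $J=[a,b)$ that does not contain $\mu$, put
\[
\lo(J)=\min\{v(a),v(b)\},\qquad \hi(J)=\max\{v(a),v(b)\}.
\]
These values are computable from the ranks kept with $J$. By~\eqref{eq:shape}, $\lo(J)\le w(y)\le\hi(J)$ for all $y\in J$.

\paragraph{$\mathsf{Envelope}$ Module.}
Call a node of height $h$ and index $j$ \emph{near} if $|j-\lfloor\mu/2^h\rfloor|\le1$. The root is near, and the parent of a near node is near. The module expands all near non-leaf nodes, from the top down. There are at most $3\ell$ of them. The nodes that it reaches but does not expand are called \emph{blocks}. They partition $[2^\ell]$, and there are at most $3\ell+1$ of them. A block is either a leaf or not near, so $\hi$ and $\lo$ are defined on it and on its descendants. List the blocks as $I^{(1)},I^{(2)},\dots$ and put
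\[
E_j=\sum_{i\le j}|I^{(i)}|\,\hi(I^{(i)}).
\]
Let $E$ be the sum over all blocks.

\paragraph{$\mathsf{Trial}$ Module.}
A trial uses independent uniform $\alpha,\beta\in[0,1)$ and $\sigma\in[2^\ell]$.
\begin{enumerate}
\item Take the first $j$ with $\alpha E<E_j$, and let $I=I^{(j)}=[a,b)$.
\item Set $y=a+(\sigma\bmod|I|)$, $\tau=\beta\,\hi(I)$ and $J=I$.
\item If $\tau<\lo(J)$, accept $y$. If $\tau\ge\hi(J)$, reject. Otherwise expand $J$, replace it by its child containing $y$, and repeat this step.
\end{enumerate}
Step 3 stops at a leaf at the latest, and it accepts exactly when $\tau<w(y)$. The module runs at most $N$ independent trials and returns the first accepted point. It stops and returns $0$ if all $N$ trials reject, or if together they request more than $4N$ expansions.

\paragraph{Rounding.}
The actual program truncates $\alpha$ and $\beta$ to $P$ bits. It replaces each value of $v$ or $w$ by a multiple of $2^{-P}$ in $[0,1]$ that is within $2^{-P}$ of that value. This takes time $\plog$: to approximate $e^{-a}$, return $0$ if $a>P$, and otherwise sum $O(P)$ Taylor terms and round. All further arithmetic is exact. A returned point outside $[n]$ is replaced by $0$. Call the result $\widetilde y$.

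\paragraph{$\mathsf{Mix}$ Module.}
If $\kappa+1$ fresh coins are all zero, output $\sigma_0\bmod n$ for a fresh uniform $\sigma_0\in[2^\ell]$. This happens with probability $\gamma$. Otherwise output $\widetilde y$.

\medskip
The procedure makes at most $4\ell+4N$ expansions and runs in worst-case time $\plog$. Unrolling it, and padding with idle steps, gives a tree program with
\begin{equation}\label{eq:params}
K=4\ell+4N=O(\Lambda),\qquad W\le2K+1,\qquad B=O(\Lambda^2),\qquad D=0,\qquad S=\plog.
\end{equation}

\section{Security and Utility Analysis}

We now prove the guarantees of the scheme. The lemmas about the sampler are proved in Appendix~\ref{app:lemmas}.

\subsection{Security and Privacy Analysis}

\paragraph{Security Definitions and Guarantees.}
The Verifier's \emph{view} is $(\pp,c_0,\dots,c_{m-1},y,\pi)$.

\begin{definition}[Perfect Completeness]
When all parties follow the protocol, the Verifier accepts with probability $1$.
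\end{definition}

\begin{definition}[Negligible Soundness]
Let an efficient $\mathcal{P}^*$ receive $\pp$, choose the records, receive all messages of the providers, and output $(y^*,\pi^*)$. It \emph{wins} if the Verifier accepts and $y^*\ne F(\DB,\bigoplus_is_i)$. Every such $\mathcal{P}^*$ must win with probability negligible in $\lambda$.
\end{definition}

\begin{definition}[Perfect Zero-Knowledge]
There is an efficient $\mathsf{Sim}$ such that, for every outcome $(\pp,\td)$ of the setup and every $\DB$, the view in an honest execution has the same distribution as $\mathsf{Sim}(\pp,\td,F(\DB,\rho))$ for uniform $\rho$.
\end{definition}

\begin{theorem}\label{thm:main}
Assume DLIN and SIS. For every tree program $F$, and in particular for $F_{\mathrm{med}}$, the scheme $\TE$ has perfect completeness, negligible soundness and perfect zero-knowledge. Only soundness depends on the hardness assumptions.
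\end{theorem}

\begin{proof}
Put $z=\sum_iz_i$ and $r=\sum_ir_i$. Then $z\in\{0,\dots,m\}^T$ and $c=\Com(z;r)$. Moreover $z=(L(\rt),\Phi,s)$, where $s\bmod2=\bigoplus_is_i=\rho$.

\textbf{Perfect Completeness.} The honest witness passes the opening check. By~\eqref{eq:split} it passes every expansion check, and it supplies the true counts. The program therefore outputs $F(\DB,\rho)=y$, and the proof is accepted by Theorem~\ref{thm:gos}.

\textbf{Negligible Soundness.} We switch the reference string, as in the culpable soundness argument of~\cite{GOS12}. Given $\crs$, one can efficiently run the whole experiment and test whether $\mathcal{P}^*$ wins, because the simulated providers know $\DB$ and $\rho$. Replacing the hiding string by a binding one thus changes the winning probability negligibly.

Suppose that $\mathcal{P}^*$ wins under a binding string. The extractor gives a satisfying input of $\mathcal{C}_{c,y^*}$, consisting of $z^*$, $r^*$ and $K$ pairs of labels.

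(i) Suppose $z^*\ne z$. Both vectors have entries in $\{0,\dots,m\}$ and $m<p$, so they differ modulo $p$. Then $(z,r)$ and $(z^*,r^*)$ break the binding of $\Com$.

(ii) Suppose $z^*=z$. The circuit then starts the program with the true root label, features and coins. If every non-idle step used the true labels of the two children, the program would output $F(\DB,\rho)\ne y^*$, and the last check would fail. Consider the first non-idle step whose pair $(L_0^*,L_1^*)$ is not the true pair, and let $I$ be the node it expands. All labels stored before this step are true. The expansion check and~\eqref{eq:split} give
\[
A_0L_0^*+A_1L_1^*\equiv G\,\widehat{L(I)}\equiv A_0L(I_0)+A_1L(I_1)\pmod q.
\]
Hence $e=(L_0^*-L(I_0),\,L_1^*-L(I_1))$ is nonzero and satisfies $Ae\equiv0$ and $\|e\|_\infty\le m$.

A reduction can generate $(\crs,\mathsf{xk})$ itself and use its challenge as the commitment key in case (i), or as $A$ in case (ii). Both cases therefore have negligible probability.

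\textbf{Perfect Zero-Knowledge.} On input $y$, the simulator draws independent uniform $c_i\in\mathbb{G}$, sets $c=\prod_ic_i$, and computes $\pi\leftarrow\mathsf{Sim}_0(\crs,\td,\mathcal{C}_{c,y})$.

In the real execution, conditioned on all the $s_i$, the $c_i$ are independent and uniform. They are therefore independent of $y=F(\DB,\rho)$, and $\rho$ is uniform. Conditioned on all the $s_i$ and $r_i$, the Analyst holds a satisfying input of $\mathcal{C}_{c,y}$. Its proof is thus distributed as $\mathsf{Sim}_0(\crs,\td,\mathcal{C}_{c,y})$, which depends on the execution only through $c$ and $y$. The two views have the same distribution.
\end{proof}

\paragraph{Privacy Guarantees.}
The next theorem covers every public message, and it accounts for rounding and for failures of the sampler.

\begin{theorem}\label{thm:dp}
With the program $F_{\mathrm{med}}$, and for every outcome of the setup, the Verifier's view is an $\varepsilon$-DP function of $\DB$.
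\end{theorem}

\begin{proof}
By Lemma~\ref{lem:round}, $\widetilde y$ is within distance $\eta$ of $\EM_u(\DB)$ for every $\DB$. By Theorem~\ref{thm:em} and Lemma~\ref{lem:mix}, the output of $\mathsf{Mix}$ is $\varepsilon$-DP. By perfect zero-knowledge, the view is distributed as a randomized function of this output that does not otherwise depend on $\DB$. Such post-processing preserves $\varepsilon$-DP.
\end{proof}

\subsection{Utility Analysis}

Let $\mathcal{R}_{\OPT}$ be the set of points of $[n]$ with utility $\OPT$.

\begin{theorem}\label{thm:utility}
The output $y$ of $F_{\mathrm{med}}$ is within distance $2^{-\kappa}$ of $\EM_u(\DB)$. Consequently, for every real $a$,
\[
\Pr[u(\DB,y)\le a]\le\frac{n}{|\mathcal{R}_{\OPT}|}\exp\Bigl(\frac{\varepsilon(a-\OPT)}2\Bigr)+2^{-\kappa}.
\]
Up to a negligible term, the same bound holds for the probability that an efficient dishonest Analyst has such an output accepted on $\DB$.
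\end{theorem}

\begin{proof}
By Lemma~\ref{lem:round} and the definition of $\mathsf{Mix}$, the distance is at most $\eta+\gamma\le2^{-\kappa}$. Under $w$, the points of utility at most $a$ have total weight at most $ne^{\varepsilon(a-\OPT)/2}$, while $Z\ge|\mathcal{R}_{\OPT}|$. The last claim follows from soundness.
\end{proof}

\subsection{Extensions}\label{sec:ext}

\paragraph{Real-Valued Utilities.}
Let $u$ be any real-valued utility of sensitivity at most $1$ on a candidate set $[n']$, where $2\le n'\le\mathrm{poly}(\lambda)$. Other sensitivities are handled by scaling. Put $\ell'=\lceil\log n'\rceil$ and $\eta'=\gamma\bar\varepsilon/(3\cdot2^{\ell'})$.

\begin{theorem}\label{thm:general}
Assume DLIN and SIS. Suppose a tree program without coins, with parameters $D,K,W,S$, computes fixed-point numbers $\widetilde u(y)$ of $\plog$ bits such that $|\widetilde u(y)-u(\DB,y)|\le\eta'/(2\varepsilon)$ for all $y\in[n']$. Then there is a scheme with the guarantees of Theorems~\ref{thm:main} and~\ref{thm:dp} whose output is within distance $2^{-\kappa}$ of $\EM_u(\DB)$. Its circuit has size $S+(KW+D+n')\cdot\plog$. In particular:
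\begin{enumerate}
\item[(a)] If $u$ can be approximated within $2^{-b}$ in time $\mathrm{poly}(\lambda,b)$, the circuit has polynomial size.
\item[(b)] If $u(\DB,y)=\sum_if(x_i,y)$, where $f$ has values in $[0,1]$ and can be approximated in the same sense, the circuit has size $n'\cdot\plog$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $u$ by $\widetilde u$ multiplies each weight by a factor between $e^{-\eta'/4}$ and $e^{\eta'/4}$. Each probability is then at least $e^{-\eta'/2}$ times its former value, so the distribution moves by at most $\eta'/2$.

Divide the new weights by the largest one, so that their sum $E$ lies in $[1,n']$. Select a candidate as in step 1 of $\mathsf{Trial}$, with the candidates as singleton blocks and with $P'$ bits of precision. As in part (i) of the proof of Lemma~\ref{lem:round}, rounding changes each of the $n'$ comparisons with probability at most $6n'2^{-P'}$. For $P'=\lceil\log(12n'^2/\eta')\rceil$ the total is at most $\eta'/2$. The selected candidate is thus within distance $\eta'$ of $\EM_u(\DB)$.

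Now apply $\mathsf{Mix}$ on $[n']$. The output is $\varepsilon$-DP by Lemma~\ref{lem:mix}, and it is within distance $\eta'+\gamma\le2^{-\kappa}$ of $\EM_u(\DB)$. These steps add $n'\cdot\plog$ gates and $\plog$ coins. Theorem~\ref{thm:main}, the post-processing argument of Theorem~\ref{thm:dp}, and the size bound of Theorem~\ref{thm:cost} give the main claim.

For (a), expand all nonempty non-leaf nodes. This recovers $\DB$ in at most $m\ell$ steps. For (b), let $\phi(x)$ list the binary digits of approximations of all $n'$ values $f(x,y)$, each accurate to $\eta'/(2\varepsilon m)$. Each $\widetilde u(y)$ is then a weighted sum of $\plog$ coordinates of $\Phi$. Hence $K=0$ and $D,S\le n'\cdot\plog$.
\end{proof}

\paragraph{Dishonest Providers.}
We make three changes to the pipeline.
\begin{enumerate}
\item Each provider also posts a proof, under $\crs$, that $c_i=\Com((L_x(\rt),\phi(x),s);r)$ for some $x\in[n]$, $s\in\{0,1\}^B$ and $r$. A missing or invalid post is replaced by the commitment with $x=0$, $s=0$ and $r=0$.
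\item After all posts are fixed, a uniform string $\rho'\in\{0,1\}^B$ is published, for instance by the Verifier. The circuit runs the program on $\rho\oplus\rho'$.
\item The honest Analyst publishes nothing if a provider with a valid post fails to send an opening of the above form.
\end{enumerate}
For the median, each added proof has size $\plog$, and the main circuit remains of size $\plog$. A dishonest provider can block the release, so we make no claim about availability.

\begin{theorem}\label{thm:malicious}
Assume DLIN and SIS, and let $\DB_H$ be the records of the honest providers.
\begin{enumerate}
\item[(a)] Let an efficient adversary control the Analyst and all other providers. Let $\mathsf{Bad}(\DB_H,y)$ be an efficiently computable predicate such that $\Pr_\rho[\mathsf{Bad}(\DB_H,F(\DB,\rho))]\le\zeta$ for every database $\DB$ that extends $\DB_H$. Then a bad output is accepted with probability at most $\zeta+\mathsf{negl}(\lambda)$.
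\item[(b)] Suppose that $F$ with uniform coins is $\varepsilon$-DP, and that the Analyst and at least one provider are honest. Then the joint view of all other parties is $\varepsilon$-DP in $\DB_H$, even if they are unbounded and choose $\rho'$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The event is efficiently testable, so we may switch to a binding string. Extract $(x_i,s_i,r_i)$ from each valid dishonest post. Together with the honest and default values, this defines a database $\DB$ extending $\DB_H$, coins $\rho$, and an opening of $c$. All of them are fixed before $\rho'$ is drawn. By cases (i) and (ii) in the proof of Theorem~\ref{thm:main}, an accepted output equals $F(\DB,\rho\oplus\rho')$ except with negligible probability. The string $\rho\oplus\rho'$ is uniform and independent of $\DB$.

(b) The honest commitments are uniform, and the honest proofs can be simulated perfectly. So the coalition's view before the release is independent of the honest records and seeds. This view includes $\rho'$ and the coalition's own messages, and it determines whether the Analyst aborts. Condition on it. If there is no abort, the dishonest records are fixed and $\rho\oplus\rho'$ is uniform. Hence $y$ is $\varepsilon$-DP in $\DB_H$, and the final proof can be simulated from $c$, $\rho'$ and $y$.
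\end{proof}

\section{Complexity Analysis}

\begin{theorem}\label{thm:cost}
For any tree program, $\mathcal{C}_{c,y}$ has size $S+(KW+D+B+1)\cdot\plog$. For $F_{\mathrm{med}}$ the costs are as follows.
\begin{enumerate}
\item The circuit has size $\plog$. It contains one commitment opening and $O(\Lambda)$ hash evaluations.
\item The setup and each provider take time $\plog$. Each provider posts one group element.
\item The Analyst aggregates the messages in time $m\cdot\plog$. It then computes $y$ and $\pi$ in time $\plog$.
\item The Verifier reads and multiplies $m$ group elements, and then takes time $\plog$.
\end{enumerate}
\end{theorem}

\begin{proof}
The opening check consists of $T+1=k+2+D+B$ exponentiations and $T$ range checks. A label has $\plog$ bits. An expansion step accesses $W$ registers through multiplexers and checks one matrix equation, so it has size $W\cdot\plog$. This gives the size bound, and item 1 follows from~\eqref{eq:params}.

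A provider computes $\ell$ matrix products and one commitment. The Analyst adds $\ell+1$ labels per record into a trie, in which absent nodes have label $0$. After that, each expansion is a lookup. The remaining bounds follow from Theorem~\ref{thm:gos}.
\end{proof}

We next show that the sampler reads almost as little as possible. Let $F(\DB,\rho)$ be any function of the database and of coins that are independent of the database. A set of queries \emph{certifies} $(\DB,\rho)$ if every database $\DB'$ giving the same answers satisfies $F(\DB',\rho)=F(\DB,\rho)$. The set may be chosen with full knowledge of $\DB$ and $\rho$, as a prover would choose it.

We consider two kinds of query. A rank query returns one value $\rank(z)$. An expansion returns the counts of the children of a node, and the expanded nodes must be closed under taking parents. The expansions made by a tree program with $D=0$ form a certificate. For comparison, the non-private quantile $\mu$ is certified by just two rank queries.

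\begin{theorem}\label{thm:lower}
Let $n=2^\ell$, $\varepsilon\le1$ and $\theta\in\{0,1\}$. Let $m\ge(8/\varepsilon)\ln n$ be odd and let $t=(m-1)/2$. Suppose that, on every database, the output of $F$ is within distance $1/4$ of $\EM_{u_\theta}$. Then there is a database on which, in expectation over $\rho$ and as $\ell\to\infty$,
\begin{enumerate}
\item[(a)] a certificate made of rank queries needs at least $(\frac12-o(1))\,\ell/\log\ell$ queries;
\item[(b)] a certificate made of expansions needs at least $(\frac12-o(1))\,\ell$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\nu=\lceil(2/\varepsilon)\ln\ell\rceil$ and $R=e^{\varepsilon\nu/2}$, so that $\ell\le R\le2\ell$. Let $a_j=\lceil R^j\rceil$, and let $M$ be the largest integer with $a_M\le n-1$. Then $M=(1-o(1))\ell/\log\ell$. Let $\DB$ have $t$ records at $0$, $\nu$ records at each of $a_0,\dots,a_M$, and its remaining records at $n-1$. There are enough records, because
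\[
(M+1)\nu=\frac2\varepsilon\ln R^{M+1}\le\frac2\varepsilon\ln(2\ell n)\le\frac m2.
\]
For $j\in[M]$, obtain $\DB_j$ by moving the $\nu$ records at $a_j$ to $a_{j+1}$. This changes $\rank(z)$ only for $z$ in the integer interval $Y_j=(a_j,a_{j+1}]$. For $R\ge4$ we have $R^{j+1}/2\le|Y_j|\le R^{j+1}$.

In all these databases, every $y\ge1$ has utility $t-\rank(y)$. Consider the weights $e^{\varepsilon u_\theta/2}$. Under $\DB$, each point of $Y_j$ has weight $R^{-j-1}$, so $Y_j$ has total weight in $[\frac12,1]$. The points $0$ and $1$ have weight at most $1$ each. There are at most $R^{M+1}$ points above $a_M$, each of weight $R^{-M-1}$. The total weight therefore lies in $[M/2,M+3]$, and $Y_j$ has probability at most $2/M$. Under $\DB_j$, the set $Y_j$ has weight at least $R/2$, and its complement has weight at most $M+3=o(R)$.

The exponential mechanisms on $\DB$ and $\DB_j$ are thus at distance $1-o(1)$, uniformly in $j$. It follows that
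\[
\Pr_\rho\bigl[F(\DB,\rho)\ne F(\DB_j,\rho)\bigr]\ge\tfrac12-o(1).
\]
For such $\rho$, every certificate for $(\DB,\rho)$ contains a query that distinguishes $\DB$ from $\DB_j$.

A distinguishing rank query lies in $Y_j$. These $M$ sets are disjoint, so summing over $j$ proves (a). For (b), take $j=0$. Records move only from $1$ to $a_1\le2\ell$. A distinguishing expansion therefore occurs at or below the smallest node containing both points, which has at most $4\ell$ elements. Its ancestors must be expanded too, and there are at least $\ell-\log(4\ell)$ of them.
\end{proof}

Theorem~\ref{thm:lower} concerns access to the data. It is not a lower bound on the size of arbitrary cryptographic circuits.

\section{Conclusion}

The exponential mechanism for the median can be verified with a circuit that is polylogarithmic in the size of both the database and the range. The resulting scheme has perfect zero-knowledge and pure differential privacy, and its soundness rests on standard assumptions. Together with Theorem~\ref{thm:general}, this answers the two questions raised in~\cite{KF25}.

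Lattice labels and gate-by-gate proofs carry large factors that depend on $\lambda$, and we do not claim to be faster than $\VE$ at the sizes benchmarked in~\cite{KF25}. A concretely efficient additive tree is a natural next goal. Another is to guarantee a release in the presence of dishonest providers while keeping the transcript purely private.

\appendix
\section{Lemmas}\label{app:lemmas}

We use the notation of Section~\ref{sec:sampler}. The first three lemmas concern exact arithmetic.

\begin{lemma}[Mass of the Envelope]\label{lem:env}
$Z\le E\le3Z$.
\end{lemma}

\begin{proof}
The blocks partition $[2^\ell]$ and $w\le\hi(I)$ on each block $I$, so $Z\le E$. The blocks that are leaves contribute at most $Z$ to $E$.

Let $I=[a,b)$ be a block of height $h\ge1$ and index $j$, and put $j_0=\lfloor\mu/2^h\rfloor$. Since $I$ is not near, $|j-j_0|\ge2$. The node of height $h-1$ containing $\mu$ has index $2j_0$ or $2j_0+1$. We charge $I$ to the node $I'$ of height $h-1$ that is adjacent to $I$ on the side of $\mu$.

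If $j\ge j_0+2$, then $I'=[a-2^{h-1},a)$ has index $2j-1\ge2j_0+3$. So $I'$ is not near and lies to the right of $\mu$. By~\eqref{eq:shape}, every $y\in I'$ has $w(y)=v(y)\ge v(a)=\hi(I)$.

If $j\le j_0-2$, then $I'=[b,b+2^{h-1})$ has index $2j+2\le2j_0-2$. So $I'$ is not near and lies to the left of $\mu$. Every $y\in I'$ has $b\le y+\theta\le\mu$, and hence $w(y)=v(y+\theta)\ge v(b)=\hi(I)$.

In both cases $|I|\,\hi(I)\le2\sum_{y\in I'}w(y)$. The node $I'$ is not expanded by $\mathsf{Envelope}$, so it lies inside a single block, namely the neighbor of $I$ on the side of $\mu$. Distinct blocks on the same side of $\mu$ have distinct such neighbors, and each $I'$ lies on the same side of $\mu$ as $I$. The nodes $I'$ are therefore pairwise disjoint, and the non-leaf blocks contribute at most $2Z$.
\end{proof}

\begin{lemma}[Cost of a Trial]\label{lem:trial}
A trial accepts the point $y$ with probability $w(y)/E$. Its number $X$ of expansions satisfies $\Pr[X>j]\le2^{-j}$ for all integers $j\ge0$.
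\end{lemma}

\begin{proof}
Let $I$ be the block containing $y$. If $\hi(I)=0$, then $I$ is never selected and $w(y)=0$. Otherwise $y$ is accepted with probability
\[
\frac{|I|\,\hi(I)}{E}\cdot\frac1{|I|}\cdot\frac{w(y)}{\hi(I)}=\frac{w(y)}E.
\]

Now condition on the selected block $I=[a,b)$. If its height is at most $j$, then $X\le j$. Otherwise, let $J$ be the node $j$ levels below $I$ that contains the proposed point. It is uniform among $2^j$ non-leaf nodes, and it is independent of $\tau$, which is uniform in $[0,\hi(I))$. The event $X>j$ requires $\lo(J)\le\tau<\hi(J)$. Since $v$ is monotone on $\{a,\dots,b\}$, the lengths of these intervals telescope:
\[
\Pr[X>j\mid I]\le2^{-j}\sum_J\frac{\hi(J)-\lo(J)}{\hi(I)}=2^{-j}\,\frac{\hi(I)-\lo(I)}{\hi(I)}\le2^{-j}.\qedhere
\]
\end{proof}

\begin{lemma}[Fixed Budget]\label{lem:budget}
In exact arithmetic, the point returned by $\mathsf{Trial}$ is within distance $\eta/2$ of $\EM_u(\DB)$.
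\end{lemma}

\begin{proof}
Consider an infinite sequence of independent trials. By Lemma~\ref{lem:trial}, its first accepted point has distribution $w/Z$. The module returns this point unless the first $N$ trials all reject, or together make more than $4N$ expansions.

By Lemma~\ref{lem:env}, the first event has probability $(1-Z/E)^N\le(2/3)^N$. By Lemma~\ref{lem:trial}, the cost of a trial is stochastically dominated by the number of fair coin flips up to and including the first head. The second event is therefore at most as likely as seeing fewer than $N$ heads in $4N$ flips. Hoeffding's inequality bounds this by $e^{-N/2}\le(2/3)^N$. Finally, $2(2/3)^N\le2\cdot2^{-N/2}\le\eta/2$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
For every database, $\widetilde y$ is within distance $\eta$ of $\EM_u(\DB)$.
\end{lemma}

\begin{proof}
Put $\xi=2^{-P}$. Run the exact and rounded procedures on the same $\alpha,\beta,\sigma$, and mark rounded quantities with a tilde. The point $\mu$ and the blocks do not depend on rounding. The two procedures return the same point unless some comparison has different outcomes. We bound the probability of this in one trial.

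(i) \emph{Choice of the block.} We have $|\widetilde E_j-E_j|\le2^\ell\xi$. Since $E\le2^\ell$, we also have $|\widetilde\alpha\widetilde E-\alpha E|\le2\cdot2^\ell\xi$. The $j$-th comparison can thus differ only if $|\alpha E-E_j|\le3\cdot2^\ell\xi$. As $E\ge1$, this has probability at most $6\cdot2^\ell\xi$. There are at most $3\ell+1$ such comparisons.

(ii) \emph{Descent.} Let $I$ and $y$ be the block and the point of the exact trial. If the rounded trial selects the same block, then it proposes the same point, and $|\widetilde\tau-\tau|\le2\xi$. A comparison can then differ only if $\tau$ is within $3\xi$ of $\lo(J)$ or $\hi(J)$ for some node $J$ on the path from $I$ to $y$. These are at most $2(\ell+1)$ numbers, and they are determined by $I$ and $y$. Given $I$ and $y$, the value $\tau$ is uniform in $[0,\hi(I))$. So $\tau$ is this close to one of them with probability at most
\[
2(\ell+1)\sum_{I:\ \hi(I)>0}\frac{|I|\,\hi(I)}{E}\cdot\frac{6\xi}{\hi(I)}\le2(\ell+1)\cdot6\cdot2^\ell\xi.
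\]

The total for one trial is at most $(5\ell+3)\cdot6\cdot2^\ell\xi\le48\,\ell\,2^\ell\xi$. Over $N$ trials it is at most $48N\ell\,2^{\ell-P}\le\eta/2$. Lemma~\ref{lem:budget} completes the proof.
\end{proof}

The last lemma is the mixing argument of Balcer and Vadhan~\cite{BV18}, with our parameters.

\begin{lemma}[Mixing]\label{lem:mix}
Let $\mathcal{M}$ be an $\varepsilon$-DP mechanism with outputs in $[n]$. Let $\widetilde{\mathcal{M}}$ also have outputs in $[n]$ and be within distance $\eta=\gamma\bar\varepsilon/(3\cdot2^\ell)$ of $\mathcal{M}$ on every database. Then $\widetilde{\mathcal{M}}$ followed by $\mathsf{Mix}$ is $\varepsilon$-DP.
\end{lemma}

\begin{proof}
Fix $y\in[n]$ and two adjacent databases. Let $a,a'$ be the probabilities of $y$ under $\widetilde{\mathcal{M}}$. Then $a\le e^\varepsilon(a'+\eta)+\eta$. Put $b=\Pr[\sigma_0\bmod n=y]$, so that $b\ge2^{-\ell}$. After mixing, the two probabilities are $f=(1-\gamma)a+\gamma b$ and $f'=(1-\gamma)a'+\gamma b$. Hence
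\[
f-e^\varepsilon f'\le(e^\varepsilon+1)\eta-(e^\varepsilon-1)\gamma2^{-\ell}
=(e^\varepsilon+1)\,\gamma\,2^{-\ell}\Bigl(\frac{\bar\varepsilon}3-\tanh\frac\varepsilon2\Bigr).
\]
The function $\tanh$ is increasing and concave on $[0,\infty)$, so $\tanh(\varepsilon/2)\ge\bar\varepsilon\tanh(1/2)\ge\bar\varepsilon/3$. Thus $f\le e^\varepsilon f'$.
\end{proof}

\end{document}
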